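# Tracking the Market Optimally: Sharp Regret Bounds for Dynamic Pricing in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that sells in a changing market loses revenue in every period. For additive demand, den Boer (2013) bounds this loss in terms of the noise variance and the impact of market changes on a forgetting-factor or sliding-window estimator. We determine the best bound in terms of these quantities. We assume a bounded market, which may react to past sales, centred noise with bounded conditional variance, and a Lipschitz optimal price.

For forgetting factors the new bound is explicit. A policy that knows the price response, the noise level and the range of the market meets it at every horizon $T$, up to $O(\log T/T)$, without knowing the impact. For a time-invariant price response we extend the long-run bound to all weighted-average estimators. We show that no policy improves on it in the limit where noise and impact are small relative to the range. In the same setting, one policy that knows only the price interval is exactly minimax in the long run under each of a wide class of assumptions on the market. For that policy we prove no rate of convergence.

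**Keywords:** dynamic pricing, changing environment, minimax regret

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

A firm that bases its price on sales data faces two sources of error. Sales are noisy, which calls for averaging many observations. The market moves, which makes old observations misleading. If the market never settles, some revenue is lost in every period whatever the firm does. The size of this permanent loss is then the quantity of interest, and constant factors matter.

Den Boer (2013) studies the case where expected demand is the sum of an unobserved market process and a known function of the price. The firm estimates the market with a forgetting factor $\lambda$ or a window of size $N$, and prices as if the estimate were exact. Theorem 1 of that paper gives finite-horizon regret bounds whose long-run form is

$$\text{LongRunAverageRegret}\le 2K_0(\sigma^2v+J). \tag{1}$$

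Here $\sigma^2$ bounds the noise variance, $v$ equals $(1-\lambda)/(1+\lambda)$ or $1/N$, and $K_0$ depends on the price response. The *impact* $J$ is the long-run mean squared error that the estimator would make on noiseless data.

We answer three questions that (1) leaves open. What is the smallest regret that any policy can guarantee, given $\sigma$ and $J$? Can it be reached without knowing $J$? Can it be reached without knowing $\sigma$ or the price response? The last is an extension proposed in den Boer (2013, Section 5).

### 1.2 Contributions

All results use the assumptions of Section 2.1. The constant $K\le K_0$ is half the Lipschitz constant of the optimal price.

(i) For a forgetting factor $\lambda<1$ we replace the right side of (1) by $Ks^2$, where

$$s\,\frac{1-\rho}{1-\lambda\rho}=\sqrt J,\qquad \rho=\frac{\sigma}{\sqrt{\sigma^2+s^2}}. \tag{2}$$

This never exceeds (1). Unlike (1), it vanishes as $J\to0$. One policy, which knows the price response, $\sigma$ and the range of the market, meets this bound for all $\lambda$ and all horizons, up to $O(\log T/T)$. It also meets all the earlier finite-horizon bounds, up to the same remainder (Theorem 1).

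(ii) For a time-invariant price response, we construct a policy that knows only the price interval and attains the exact minimax long-run regret. It does so simultaneously for all assumptions that constrain time averages of the market in the sense of Section 3.2 (Theorem 2). These include the three scenarios of den Boer (2013).

(iii) For a time-invariant price response and any weighted-average estimator, we bound the minimax regret by an explicit variational expression. The bound becomes exact as $\sigma$ and $\sqrt J$ shrink proportionally, with the range of the market fixed (Theorem 3). It equals $Ks^2$ for all forgetting factors, and has a similar closed form for windows when $J$ is small.

### 1.3 Comparison to Relevant Literature

Keskin and Zeevi (2017) find the order of the minimax regret under a variation budget. Jiang and Zhao (2026) attain optimal orders adaptively, up to logarithms. Both let an unknown price sensitivity vary, which we do not.

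For tracking a mean, Baby and Wang (2019) give minimax rates under bounded variation, and Gafni et al. (2026) study multiple change points. Han et al. (2024) select a window optimally up to a logarithmic factor. Wang et al. (2026) aggregate forgetting factors for bounded data, with a cumulative overhead of order $\sqrt T$. These works give rates or oracle inequalities. To our knowledge, the minimax value of the long-run regret at a fixed level of change has not been determined for this model.

Several of our ideas come from elsewhere.

* Minimax prediction of stationary signals with uncertain spectra is classical (Kassam and Poor, 1985). It underlies our formula for markets that are independent of the noise. Disturbances that depend causally on white noise appear in mixed $H_2/H_\infty$ theory (Zhou et al., 1994).
* Our least favourable markets are versions of the feedback codes of Schalkwijk and Kailath (1966) and Butman (1969). Expression (7) is a form of the variational formula of Kim (2010) for Gaussian feedback capacity. Equation (2) corresponds to his first-order formulas (Kim, 2006, 2010), and Lemma 1 is modelled on his optimality conditions. Liu and Elia (2009) and No and Weissman (2014) relate capacity to estimation. We prove what we need directly.
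* The aggregation in Theorem 1 is of a standard type (Cesa-Bianchi and Lugosi, 2006). It handles heavy tails in the manner of Catoni (2012), through an inequality of Delyon (2009).
* Competing with all finite-memory rules comes from universal prediction (Feder et al., 1992; Weissman and Merhav, 2004). We combine it with importance weighting (Auer et al., 2002) and online gradient ascent (Zinkevich, 2003).

Our contribution is the resulting minimax theory for pricing, which allows nonstationary markets, feedback from sales, nonlinear demand and non-Gaussian noise.

### 1.4 Organization of the Paper

Section 2 describes the model and the estimators. Section 3 states the regret bounds and applies them. Section 4 gives numerical values and Section 5 concludes. The proofs are in Section 6.

## 2 Model Primitives

### 2.1 Model Description

In period $t$ the firm charges $p_t\in[p_l,p_h]$ and observes the demand

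$$d_t=M(t)+g_t(p_t)+\epsilon_t .$$

The market process $M(t)$ takes values in a compact interval $\mathcal M$ of length $L>0$. It is measurable with respect to $\mathcal F_{t-1}$, the full history before period $t$. The firm sees only past prices and demands, and may use a fresh independent random draw in each period. Conditionally on $\mathcal F_{t-1}$ and that draw, $\epsilon_t$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$. We call $y_t=d_t-g_t(p_t)=M(t)+\epsilon_t$ the residual.

The expected revenue is $r_t(p,M)=p(M+g_t(p))$, and $V_t(M)$ is its maximum over $[p_l,p_h]$. We assume that $g_t$ is continuous and that the maximizer $p_t^*(M)$ is unique. We also assume that

$$K=\frac12\sup_t\ \sup_{M\ne M'\in\mathcal M}\frac{|p_t^*(M)-p_t^*(M')|}{|M-M'|}<\infty .$$

The function $V_t$ is convex with derivative $p_t^*$. Hence, for $m,M\in\mathcal M$,

$$V_t(M)-r_t(p_t^*(m),M)=\int_m^M\big(p_t^*(x)-p_t^*(m)\big)\,dx\le K(M-m)^2. \tag{3}$$

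The performance of a policy $\Phi$ is measured by

$$\text{AverageRegret}(\Phi,T)=\frac1{T-1}\sum_{t=2}^TE\big[V_t(M(t))-r_t(p_t,M(t))\big]$$

and by its limit superior, $\text{LongRunAverageRegret}(\Phi)$.

### 2.2 Estimation of the Market Process

We use three kinds of estimate of $M(t)$.

(I) *Forgetting factor* $\lambda\in[0,1]$: the average of $y_1,\dots,y_{t-1}$ with weights proportional to $\lambda^{t-1-i}$.

(II) *Sliding window* $N\in\mathbb N\cup\{\infty\}$: the average of the last $\min\{N,t-1\}$ residuals.

(III) *Exponential smoothing* with factor $\kappa\in[0,1]$ and start $c$: $x_1=c$ and $x_{t+1}=\kappa x_t+(1-\kappa)y_t$.

The first two are those of den Boer (2013). For an estimator $e$, let $\mathrm{MSE}_e(T)$ be its mean squared error, averaged over periods $2,\dots,T$.

### 2.3 Impact Measure and Quality of Market Estimates

Let $w=(w_k)_{k\ge1}$ be nonnegative weights with sum one. Put

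$$w(z)=\sum_kw_kz^k,\qquad A(z)=1-w(z),\qquad v=\sum_kw_k^2 .$$

A forgetting factor $\lambda<1$ corresponds to $w_k=(1-\lambda)\lambda^{k-1}$. A finite window corresponds to $w_k=1/N$ for $k\le N$. With the convention $M(t)=M(1)$ for $t\le0$, define

$$u_t=M(t)-\sum_kw_kM(t-k),\qquad J_w(T)=\frac1{T-1}\sum_{t=2}^TEu_t^2,\qquad J_w=\limsup_{T\to\infty}J_w(T).$$

Den Boer's impact measure renormalizes the weights instead of extending $M$ backwards. In period $t$ it differs from $Eu_t^2$ by at most $2L^2\sum_{k\ge t}w_k$. So $J_w$ is the quantity $J$ in (1).

For $J\ge0$, let $s_w(J)$ be the solution $s\ge0$ of

$$s\,A(\rho)=\sqrt J,\qquad\rho=\frac\sigma{\sqrt{\sigma^2+s^2}}. \tag{4}$$

The left side increases strictly from $0$ to $\infty$, so the solution exists and is unique. For a forgetting factor, (4) is (2), and we write $s_\lambda$ and $J_\lambda$.

**Proposition 1.** *Let $\lambda\in[0,1)$, $T\ge2$ and $J\ge J_\lambda(T)$. With $s$ and $\rho$ as in (2), put*

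$$\kappa=\frac{\lambda(1-\rho)+\rho^2(1-\lambda)}{1-\lambda\rho}. \tag{5}$$

*Then exponential smoothing with factor $\kappa$, started at $M(1)$, satisfies*

$$\mathrm{MSE}(T)\le s^2. \tag{6}$$

Thus a bound on the impact for one forgetting factor is in general best exploited with a different one. The policy of Section 3.1 removes the need to know $J$ and $M(1)$.

For general weights, write $\oint$ for the average over the unit circle, and define

$$\Gamma_w(\sigma,J)=\sup\Big\{\exp\oint\log\big(\sigma^2|A+B|^2+S\big)\Big\}-\sigma^2. \tag{7}$$

The supremum is over real series $B(z)=\sum_{k\ge1}b_kz^k$ and symmetric spectral densities $S\ge0$ with $\sigma^2\sum_kb_k^2+\oint S\le J$. The series $B$ describes the reaction of the market to past demand shocks, and $S$ its autonomous movement. Let $\Gamma_w^0$ be the same expression with $B=0$.

**Proposition 2.** *For all weights and all $J>0$,*

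$$s_w(J)^2\le\Gamma_w(\sigma,J)\le(\sigma\sqrt v+\sqrt J)^2\le2(\sigma^2v+J),\qquad \Gamma^0_w(\sigma,J)\le\sigma^2v+J .$$

*The first inequality is an equality for every forgetting factor $\lambda<1$. It is also an equality for a window of size $N$ whenever $(1+\rho)\rho^{N-1}\ge1$, with $\rho$ as in (4).*

### 2.4 Discussion of Model Assumptions

The model contains that of den Boer (2013). The moment condition imposed there on the predictable process $M(t)$ makes it bounded, and the proofs there use the centring of the noise that we have stated. Those proofs also establish (3) with $K_0$ in place of $K$. Adding that inequality to its copy with $m$ and $M$ interchanged gives $K\le K_0$.

The market may depend on earlier prices and sales, as it does in diffusion models. As in the earlier work, regret and impact are evaluated along the market path that arises under the policy in use.

## 3 Hedging against Changes in the Market

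### 3.1 Performance Bounds for a Myopic Policy

Suppose that $g_t$, $\sigma$ and $\mathcal M$ are known, and put $U=\sigma^2+L^2$. Consider the following estimators, with prior weights $\pi$ that sum to one. Here $m,N\ge1$ and $0\le j,l\le m$ are integers.

* Type (I) with $\lambda=j/m$ has weight $1/(3m(m+1)^2)$.
* Type (II) with window $N$ has weight $1/(3N(N+1))$.
* Type (III) with $\kappa=j/m$ and $c=\min\mathcal M+lL/m$ has weight $1/(3m(m+1)^3)$.

Let $f_t(i)$ be the $i$-th estimate of $M(t)$, projected onto $\mathcal M$.

**Policy $\Phi^*$.** Choose $p_1$ arbitrarily and set $\pi_2=\pi$. For $t\ge2$:

*Estimation.* Let $\hat m_t$ be the smallest root $x\in\mathcal M$ of
$$\sum_i\pi_t(i)\,(f_t(i)-x)\,e^{-(f_t(i)-x)^2/(3U)}=0 .$$

*Pricing.* Charge $p_t=p_t^*(\hat m_t)$.

*Update.* Put $\delta_i=f_t(i)-\hat m_t$ and $a_i=\delta_i(y_t-\hat m_t)/U$. Take $\pi_{t+1}(i)$ proportional to $\pi_t(i)G_t(i)$, where
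$$G_t(i)=(1+a_i+a_i^2/3)\,e^{-\delta_i^2/(3U)} .$$

A root exists by the intermediate value theorem, and $G_t(i)>0$.

**Theorem 1.** *For every $T\ge2$,*

$$\text{AverageRegret}(\Phi^*,T)\le K\min\Big\{\inf_{\lambda\in[0,1)}s_\lambda\big(J_\lambda(T)\big)^2,\ \inf_e\mathrm{MSE}_e(T)\Big\}+\frac{KU(16\log T+7)}{T-1},$$

*where $e$ ranges over all estimators of types (I) and (II). In particular,*

$$\text{LongRunAverageRegret}(\Phi^*)\le K\inf_{\lambda\in[0,1)}s_\lambda(J_\lambda)^2 .$$

**Remark 1.** The finite-horizon bounds in den Boer's Theorem 1 are upper bounds on $K_0\,\mathrm{MSE}_e(T)$. So $\Phi^*$ meets all of them at once, up to the last term. This includes the halved bounds for markets that are independent of the noise.

### 3.2 Hedging against All Assumptions at Once

From now on $g_t=g$, and we drop the index $t$ from $r$, $V$ and $p^*$.

A *constraint* is a function $\varphi$ on $\mathcal M^{\mathbb N}$ of one of two kinds. Either it is continuous in the product topology, or it is bounded, lower semicontinuous and depends on finitely many coordinates. The market satisfies the constraint if

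$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,\varphi(M(t),M(t-1),\dots)\le0 .$$

For example, $J_w\le J$ is a constraint. For a set $\Psi$ of constraints, let $\mathcal C(\sigma,\Psi)$ be the class of markets with noise level $\sigma$ that satisfy $\Psi$ under every policy. Its minimax regret is

$$\mathcal R(\sigma,\Psi)=\inf_\Phi\ \sup_{\mathcal C(\sigma,\Psi)}\text{LongRunAverageRegret}(\Phi),$$

where $\Phi$ may depend on $g$, $\sigma$, $\mathcal M$ and $\Psi$.

Let $\mathcal Q(\sigma,\Psi)$ be the set of stationary laws of $(M(t),\epsilon_t)_{t\in\mathbb Z}$ with the following two properties.

* Given $(M(t))_{t\le0}$ and $(\epsilon_t)_{t<0}$, the variable $\epsilon_0$ has mean zero and variance at most $\sigma^2$.
* $E\varphi(M(0),M(-1),\dots)\le0$ for all $\varphi\in\Psi$.

For such a law $Q$, put

$$\bar m=E_Q[M(0)\mid y_{-1},y_{-2},\dots],\qquad\mathcal B(Q)=E_Q\big[V(M(0))-V(\bar m)\big].$$

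This is the regret per period of a firm that knows $Q$ and the infinite past of the residuals.

Our second policy uses none of this information. Enumerate the polynomials with rational coefficients in finitely many of $p_{t-1},d_{t-1},p_{t-2},d_{t-2},\dots$, reading missing values as zero. Projecting each onto $[p_l,p_h]$ gives a list of pricing rules.

**Policy $\Phi^\circ$.** Choose $p_1$ arbitrarily. Epoch $k\ge1$ consists of the periods $2^k\le t<2^{k+1}$. It starts with the uniform distribution $q$ on the first $k$ rules. In each period:

*Pricing.* Draw rule $i$ with probability $q'(i)=(1-1/k)q(i)+1/k^2$, and charge its price.

*Update.* Add $2^{-k/2}p_td_t/q'(i)$ to $q(i)$, and take the Euclidean projection of $q$ onto the probability simplex.

**Theorem 2.** *Let $g_t=g$. For every $\sigma$ and $\Psi$ such that $\mathcal C(\sigma,\Psi)$ is nonempty,*

$$\sup_{\mathcal C(\sigma,\Psi)}\text{LongRunAverageRegret}(\Phi^\circ)=\mathcal R(\sigma,\Psi)=\sup_{Q\in\mathcal Q(\sigma,\Psi)}\mathcal B(Q).$$

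So ignorance of $g$, $\sigma$, $\mathcal M$ and $\Psi$ costs nothing in the long run. The policy $\Phi^\circ$ serves to establish this fact and is not meant for computation.

### 3.3 Sharpness of the Bounds

Write $\mathcal R_w(\sigma,J)$ for the minimax regret under the single constraint $J_w\le J$.

**Theorem 3.** *Let $g_t=g$, let $w$ be any weights, and let $\sigma,J>0$.*

*(a) If $J_w\le J$ when $\Phi^\circ$ is used, then $\text{LongRunAverageRegret}(\Phi^\circ)\le K\,\Gamma_w(\sigma,J)$. In particular, $\mathcal R_w(\sigma,J)\le K\,\Gamma_w(\sigma,J)$.*

*(b) With $g$ and $\mathcal M$ fixed,*

$$\lim_{h\downarrow0}\frac{\mathcal R_w(h\sigma,h^2J)}{h^2}=K\,\Gamma_w(\sigma,J).$$

*(c) If only markets that are independent of the noise are admitted, then (a) and (b) hold with $\Gamma_w^0$ in place of $\Gamma_w$.*

**Remark 2.** Since $\Gamma_w(h\sigma,h^2J)=h^2\Gamma_w(\sigma,J)$, part (b) says that the ratio of the minimax regret to the bound in (a) tends to one when $K>0$. This holds for every value of $J/\sigma^2$, for nonlinear demand, and against all policies. By Proposition 2, it shows that the term $Ks_\lambda^2$ in Theorem 1 cannot be multiplied by any factor below one. Some limit is needed, because a narrow range $\mathcal M$ caps the regret by itself.

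### 3.4 Examples

**Bounded range.** Suppose the market stays in a fixed but unknown interval of length $d$. By (3), $\mathcal B(Q)\le Kd^2/4$, so $\Phi^\circ$ has long-run regret at most $Kd^2/4$. For linear demand with interior optimal prices, independent uniform draws from the two endpoints show that this is the minimax value. The earlier bound is $2K_0d^2$.

**Bounded one-step changes.** The assumption $E(M(t+1)-M(t))^2\le d^2$ gives $J_\lambda\le d^2$ for $\lambda=0$. Both of our policies then have long-run regret at most $Ks^2$, where

$$s\Big(1-\frac\sigma{\sqrt{\sigma^2+s^2}}\Big)=d .$$

As $d\to0$ this is asymptotic to $K(2\sigma^2d)^{2/3}$. Den Boer assumes that the changes are at most $d$ almost surely, and his optimized bound is asymptotic to $\frac32K_0(2\sigma^2d)^{2/3}$. Our formula is sharp, in the sense of Theorem 3(b), for time-averaged mean-square changes. For almost-sure bounds we claim it only as an upper bound.

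**The three earlier scenarios.** Bounds on the range, on one-step changes and on the jump probability are expressed by the constraints

$$(|M(t)-M(t-k)|-d)^+\ \ (k\ge1),\qquad(|M(t)-M(t-1)|-d)^+,\qquad\mathbf 1\{M(t)\ne M(t-1)\}-\varepsilon .$$

A stationary market that satisfies such a constraint on average satisfies it in every period. By Theorem 2, $\Phi^\circ$ is therefore exactly minimax in each of the three scenarios of den Boer (2013, Section 3.3).

## 4 Numerical Illustration

The table evaluates the formulas for $\sigma=1$ and $\lambda=1/2$, omitting the factors $K_0$ and $K$.

| Impact $J$ | Bound (1) | New bound $s^2$ | Factor $\kappa$ |
|---|---|---|---|
| 0.000058 | 0.667 | 0.04 | 0.96 |
| 0.0091 | 0.685 | 0.25 | 0.82 |
| 0.205 | 1.08 | 1 | 0.61 |
| 1.333 | 3.33 | 3 | 0.50 |
| 19.86 | 40.4 | 25 | 0.47 |

The ratio of the two bounds is unbounded as $J\to0$ and tends to two as $J\to\infty$. For the parameters of den Boer's Bass-model experiment ($\sigma=1$, $K=1/4$, $d=0.27$), the long-run guarantee improves from $0.31$ to $0.23$.

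## 5 Conclusion and Future Research

We have found the best regret guarantee that a bound on the impact allows, in the limit where the range of the market does not bind. We have also shown that, for a time-invariant price response, the long-run minimax regret can be reached with no knowledge of the model.

Several problems remain. We have no convergence rate for $\Phi^\circ$, and no closed form for $\Gamma_w$ for windows with large impact. A price response that is both unknown and changing is not covered.

## 6 Proofs

Power series in $z$ act on sequences, with $z$ as the delay operator. We use two classical facts.

* *Wiener's lemma.* If a power series has absolutely summable coefficients and no zeros in the closed unit disc, then its reciprocal has absolutely summable coefficients.
* *Kolmogorov's formula* (Brockwell and Davis, 1991, Section 5.8). The one-step linear prediction error of a weakly stationary sequence is $\exp\oint\log f$. Here $f$ is the density of the absolutely continuous part of its spectral measure, normalized so that unit white noise has density one.

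### 6.1 Proof of Proposition 1

Fix $w$ and $J>0$, and take $s,\rho$ from (4). Define

$$D(z)=\frac{w(z)-w(\rho)}{z-\rho},\qquad H(z)=(1-\rho z)D(z),\qquad\Theta(z)=A(\rho)+\rho H(z).$$

The coefficients of $D$ are nonnegative and summable, and $\Theta(0)=1$. Consider the condition

$$2\,\mathrm{Re}\,H(z)\ge H(\rho)\qquad\text{for }|z|=1. \tag{8}$$

It always holds at $z=1$, because $D(\rho)\le D(1)$ and $1+\rho\le2$.

Under (8), $\mathrm{Re}\,H\ge0$ on the closed disc, so $\Theta$ has no zeros there. Hence $F=1/\Theta$ has absolutely summable coefficients. On the circle,

$$|\Theta|^2\ge A(\rho)^2+2\rho A(\rho)\,\mathrm{Re}\,H\ge A(\rho)\Theta(\rho).$$

With $\nu=1/(A(\rho)\Theta(\rho))$, we therefore have

$$|F|^2\le\nu\ \text{ on the circle},\qquad F(\rho)=\nu A(\rho),\qquad\nu A(\rho)^2\le1. \tag{9}$$

**Lemma 1.** *Assume (8). Let $u$ be any square-integrable predictable sequence, and let $u$ and $\epsilon$ vanish for $t\le0$. Then $e=\epsilon-F(u+A\epsilon)$ satisfies*

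$$\sum_{t=1}^TEe_t^2\le(T-1)s^2+\nu\Big(\sum_{t=1}^TEu_t^2-(T-1)J\Big).$$

*Proof.* The series $FA$ has constant term one. So $e_1,\dots,e_T$ depend only on $u_1,\dots,u_T$ and $\epsilon_1,\dots,\epsilon_{T-1}$, and we may set all later terms to zero. Write $\langle a,b\rangle=\sum_{t\ge1}Ea_tb_t$, with norm $\|\cdot\|$.

Let $\beta(z)=(1-z/\rho)/(1-\rho z)$ and $e^0=(1-\beta)\epsilon$. Then

$$e^0_{t+1}=\rho e^0_t+(\rho^{-1}-\rho)\epsilon_t .$$

The $\epsilon_t$ are orthogonal, so

$$\|e^0\|^2\le(T-1)\sigma^2\frac{1-\rho^2}{\rho^2}=(T-1)s^2 .$$

From $\rho H\beta=(\rho-z)D=A-A(\rho)$ we get

$$\Theta\beta=A+A(\rho)(\beta-1). \tag{10}$$

Consequently $e=e^0-F\xi$, where $\xi=u+A(\rho)e^0$ is predictable.

By the recursion for $e^0$, we have $E[e^0_{t+j}\xi_t]=\rho^jE[e^0_t\xi_t]$ for $j\ge0$. Hence $\langle e^0,F\xi\rangle=F(\rho)\langle e^0,\xi\rangle$. Parseval's identity and (9) now give

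$$\|e\|^2\le\|e^0\|^2-2\nu A(\rho)\langle e^0,\xi\rangle+\nu\|\xi\|^2=\big(1-\nu A(\rho)^2\big)\|e^0\|^2+\nu\|u\|^2 .$$

The claim follows from the bound on $\|e^0\|^2$ and from $A(\rho)^2s^2=J$. ∎

For a forgetting factor,

$$H(z)=\frac{1-\lambda}{1-\lambda\rho}\cdot\frac{1-\rho z}{1-\lambda z}.$$

This function maps the unit circle to a circle symmetric about the real axis, or to a point. So it suffices to check (8) at $z=\pm1$, and only $z=-1$ remains. There (8) follows from

$$\frac{2(1+\rho)}{1+\lambda}\ge1+\rho\ge\frac{1-\rho^2}{1-\lambda\rho}.$$

Direct calculation gives $A=(1-z)/(1-\lambda z)$ and $\Theta=(1-\kappa z)/(1-\lambda z)$, with $\kappa$ as in (5). Hence

$$1-FA=\frac{(1-\kappa)z}{1-\kappa z}.$$

Put $\tilde M=M-M(1)$, so that $u=A\tilde M$ and $u_1=0$. Exponential smoothing started at $M(1)$ equals $M(1)+(1-FA)(\tilde M+\epsilon)$. Its error is $\epsilon-F(u+A\epsilon)$, and Lemma 1 gives (6).

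If $J=0$, the market is constant up to time $T$ and $\kappa=1$, so the error is zero. ∎

### 6.2 Proof of Proposition 2

Jensen's inequality bounds the expression in (7) by $\sigma^2\sum_k(b_k-w_k)^2+\oint S$. This is at most $(\sigma\sqrt v+\sqrt J)^2$, and at most $\sigma^2v+J$ when $B=0$.

For the lower bound, take $S=0$ and $B=A(\rho)(\beta-1)$, with $\beta$ as in Lemma 1. Then $\sigma^2\sum b_k^2=A(\rho)^2s^2=J$. The function $A+B$ equals one at $0$ and vanishes at $\rho$. Jensen's formula gives $\exp\oint\log|A+B|^2\ge\rho^{-2}$, so $\Gamma_w\ge s^2$.

We next show that (8) implies $\Gamma_w\le s^2$. Given a feasible pair $(B,S)$, let $\epsilon$ be two-sided Gaussian white noise with variance $\sigma^2$. Let $\zeta$ be an independent stationary Gaussian sequence with density $S$, and put $u=B\epsilon+\zeta$.

Apply Lemma 1 to the restrictions of $u$ and $\epsilon$ to $t\ge1$, divide by $T$, and let $T\to\infty$. Since $F$ and $FA$ have summable coefficients, the stationary sequence $e=\epsilon-F(u+A\epsilon)$ satisfies $Ee_0^2\le s^2$. Moreover $e_0$ is orthogonal to $\epsilon_0$, and $\oint\log|F|^2=0$. Therefore

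$$\sigma^2+s^2\ge E(\epsilon_0-e_0)^2=\oint|F|^2\big(\sigma^2|A+B|^2+S\big)\ge\exp\oint\log\big(\sigma^2|A+B|^2+S\big).$$

Condition (8) was verified above for forgetting factors. For a window, $H$ is a polynomial of degree $N$, whose coefficient of $z^j$ is

$$\frac{1-(1+\rho)\rho^{N-j}}N\qquad(1\le j\le N).$$

If $(1+\rho)\rho^{N-1}\ge1$, all these coefficients are nonpositive. Then $\mathrm{Re}\,H$ is smallest at $z=1$, where (8) holds. ∎

### 6.3 Proof of Theorem 1

**Step 1: aggregation.** Let $E_t$ denote expectation given $\mathcal F_{t-1}$. Put $\Delta_t=M(t)-\hat m_t$ and $Z_t=\sum_i\pi_t(i)G_t(i)$. We have

$$E_ta_i=\delta_i\Delta_t/U,\qquad E_ta_i^2\le\delta_i^2/U .$$

The equation defining $\hat m_t$ cancels the linear terms in $E_tZ_t$, and $(1+x)e^{-x}\le1$. Hence $E_tZ_t\le1$ and $E\log Z_t\le0$.

Delyon's inequality states that $\log(1+a+a^2/3)\ge a-a^2/6$. It holds because the difference of the two sides vanishes at $0$ and has derivative $a^3/(9+9a+3a^2)$. It gives

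$$E_t\log G_t(i)\ge\frac{2\delta_i\Delta_t-\delta_i^2}{2U}=\frac{\Delta_t^2-(f_t(i)-M(t))^2}{2U}.$$

Since $\pi(i)\prod_{t=2}^TG_t(i)/Z_t=\pi_{T+1}(i)\le1$, every $\mathcal F_0$-measurable index $i$ satisfies

$$\sum_{t=2}^TE\Delta_t^2\le\sum_{t=2}^TE(f_t(i)-M(t))^2+2U\,E\log\frac1{\pi(i)}. \tag{11}$$

**Step 2: discretization.** Each residual is within $\sqrt U$ of the midpoint of $\mathcal M$ in $L^2$. We claim that, up to time $T$, the estimators of types (I) and (III) have derivatives in $\lambda$ or $\kappa$ of $L^2$ norm at most $2T\sqrt U$.

For type (III) this follows from the recursion $x'_{t+1}=\kappa x'_t+x_t-y_t$. For type (I), let $n(\lambda)=\sum_{j=0}^{t-2}\lambda^j$. The derivatives of the weights sum to zero, and their absolute sum is at most $2n'/n\le2T$.

Take $m=T^2$, and round $\lambda$, $\kappa$ and the start $M(1)$ to the nearest grid points. The rounded start is $\mathcal F_0$-measurable. Rounding changes each estimate in $L^2$ by at most

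$$\frac{\sqrt U}T+\frac L{2T^2}\le\frac{5\sqrt U}{4T}.$$

After projection onto $\mathcal M$, the total squared error therefore changes by at most $5U/2$. Projection itself does not increase the error.

Windows need no rounding, and all windows with $N\ge T-1$ coincide up to time $T$. In every case the last term of (11) is at most

$$2U\log\big(3m(m+1)^3\big)\le U(16\log T+4).$$

**Step 3: conclusion.** Apply (11) to the estimators of types (I) and (II), and to the estimator of Proposition 1 with $J=J_\lambda(T)$. Then use (3). The long-run bound follows because $s_\lambda$ is continuous and increasing. ∎

### 6.4 Proof of Theorem 2

**Step 1: lower bound.** Consider a market whose process $(M(t),\epsilon_t)$ does not depend on the prices. The price $p_t$ is then a function of $y_1,\dots,y_{t-1}$ and independent random draws. Revenue is affine in $M$. Hence, for every $\sigma$-algebra $\mathcal Y$ of market variables that contains these residuals,

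$$E\big[V(M(t))-r(p_t,M(t))\big]\ge E\big[V(M(t))-V(E[M(t)\mid\mathcal Y])\big]. \tag{12}$$

Each $Q\in\mathcal Q(\sigma,\Psi)$, restricted to $t\ge1$, defines such a market. It belongs to $\mathcal C(\sigma,\Psi)$, because the effect of the convention $M(t)=M(1)$ for $t\le0$ on a constraint vanishes as $t\to\infty$. Taking $\mathcal Y$ to be generated by all earlier residuals gives $\mathcal R(\sigma,\Psi)\ge\mathcal B(Q)$.

**Step 2: $\Phi^\circ$ competes with every rule.** Let $R_t(i)$ be the expected revenue, given $\mathcal F_{t-1}$, of the price that rule $i$ proposes on the realized history. In epoch $k$, let $\hat R_t$ be the vector with entry $p_td_t/q'(i)$ at the drawn rule and zeros elsewhere. It is conditionally unbiased for $R_t$. Also $E\|\hat R_t\|^2\le Ck^3$, where $C$ depends only on $g$, $\mathcal M$, $\sigma$ and the price interval.

Put $\eta=2^{-k/2}$ and let $\mathbf e_i$ be the $i$-th vertex of the simplex. Projection is nonexpansive, so expanding $\|q_{t+1}-\mathbf e_i\|^2$ gives, over any initial part of the epoch,

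$$\sum_t\hat R_t\cdot(\mathbf e_i-q_t)\le\frac1\eta+\frac\eta2\sum_t\|\hat R_t\|^2 .$$

Drawing from $q'$ instead of $q$ costs $O(1/k)$ per period. For $k\ge i$, the expected shortfall against rule $i$ in epoch $k$ is thus $O(k^32^{k/2}+2^k/k)$. Summing over epochs gives, for each $i$,

$$\sum_{t\le T}E\big[R_t(i)-r(p_t,M(t))\big]\le o(T). \tag{13}$$

The bound (13) extends to every continuous rule based on finitely many past prices and demands. Such a rule can be approximated uniformly on compact sets by listed rules. The demands have uniformly bounded second moments, and $r$ is bounded and uniformly continuous. So the approximation changes the expected revenue by an arbitrarily small amount, uniformly in $t$.

**Step 3: a stationary limit.** Suppose the market satisfies $\Psi$ when $\Phi^\circ$ is used. Set $\epsilon_t=0$ for $t\le0$. Let $Q_T$ be the law of $(M(\tau+t),\epsilon_{\tau+t})_{t\in\mathbb Z}$, where $\tau$ is independent and uniform on $\{1,\dots,T\}$.

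These laws are tight. Choose a subsequence along which the average regret tends to its limit superior and $Q_T$ converges weakly to some $Q$. The law $Q$ is stationary, since $Q_T$ and its shift are within $2/T$ in total variation.

Let $\psi\ge0$ be a bounded continuous function of finitely many of the variables $M(t)$, $t\le0$, and $\epsilon_t$, $t<0$. Under each $Q_T$,

$$E[\epsilon_0\psi]=0,\qquad E[\epsilon_0^2\psi]\le\sigma^2E\psi .$$

The first relation passes to the limit by uniform integrability. The second relation and the constraints pass to the limit by lower semicontinuity. Hence $Q\in\mathcal Q(\sigma,\Psi)$.

**Step 4: upper bound.** Fix $\delta>0$. By martingale convergence and the density of continuous functions, there is a continuous $f:\mathbb R^k\to\mathcal M$ with

$$E_Q\big(f(y_{-1},\dots,y_{-k})-\bar m\big)^2\le\delta .$$

Conditioning on the past residuals and using (3), we get

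$$E_Q\big[V(M(0))-r(p^*(f),M(0))\big]=\mathcal B(Q)+E_Q\big[V(\bar m)-r(p^*(f),\bar m)\big]\le\mathcal B(Q)+K\delta .$$

The integrand on the left is bounded and continuous. So, along the subsequence, the average regret of the rule $p^*(f(y_{t-1},\dots,y_{t-k}))$ converges to the left side. This rule is continuous in past prices and demands, because $y_t=d_t-g(p_t)$. Step 2 therefore applies, and letting $\delta\downarrow0$ gives

$$\text{LongRunAverageRegret}(\Phi^\circ)\le\mathcal B(Q). \tag{14}$$

Together with Step 1, this proves the theorem. ∎

### 6.5 Proof of Theorem 3

**Part (a).** Take the law $Q$ of (14). Under $Q$ we have $Eu_0^2\le J$, where $u=AM$. By (3), $\mathcal B(Q)\le K\,E(M(0)-\bar m)^2$.

Add independent white noise to $\epsilon$ so that its variance is exactly $\sigma^2$. This cannot decrease the smallest error in predicting $M(0)$ from past residuals.

The variable $u_t$ is orthogonal to $\epsilon_j$ for $j\ge t$. Projecting $u$ onto the closed span of the noise therefore gives $u=B\epsilon+\zeta$. Here $B$ has no constant term, and $\zeta$ is weakly stationary and orthogonal to all of the noise. Let $S$ be the density of the absolutely continuous part of its spectral measure. Then $(B,S)$ is feasible in (7).

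By Kolmogorov's formula, the sequence $Ay=(A+B)\epsilon+\zeta$ has linear prediction error

$$\exp\oint\log\big(\sigma^2|A+B|^2+S\big)\le\sigma^2+\Gamma_w .$$

Both $(Ay)_0-y_0$ and the past of $Ay$ lie in the closed span of past residuals. So $y_0$ can be predicted linearly with error at most $\sigma^2+\Gamma_w$. The noise $\epsilon_0$ is orthogonal to $M(0)$ and to the past, and accounts for exactly $\sigma^2$ of this error. Hence $E(M(0)-\bar m)^2\le\Gamma_w$.

**Part (b).** The upper bound follows from (a) and the homogeneity of $\Gamma_w$. For the lower bound we may assume $K>0$. Fix a small $\delta>0$.

*Step 1: a Gaussian market.* Choose a feasible pair $(B,S)$ whose value exceeds $\Gamma_w-\delta$, and replace $S$ by $S+\delta$. This does not lower the value.

For $b\in(0,1)$ put $A_b(z)=A(bz)$. On the closed disc,

$$|A_b|\ge A(b)>0,\qquad|A-A_b|\le\sum_kw_k(1-b^k)=A(b).$$

Thus $|A/A_b|\le2$. Also $A/A_b\to1$ almost everywhere on the circle as $b\uparrow1$, since $A$ has finitely many zeros there.

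With Gaussian $\epsilon$ and $\zeta$ as in Section 6.2, define the stationary sequences

$$X=A_b^{-1}(B\epsilon+\zeta),\qquad Y=X+\epsilon .$$

The variable $X_t$ depends only on $\zeta$ and on noise before time $t$. By dominated convergence, for $b$ close to one,

$$E(AX)_0^2=\oint|A/A_b|^2\big(\sigma^2|B|^2+S\big)\le J+2\delta .$$

Since $\oint\log|A_b|^2=0$, Kolmogorov's formula gives

$$\gamma:=\mathrm{Var}(X_0\mid Y_{-1},Y_{-2},\dots)=\exp\oint\log\big(\sigma^2|A_b+B|^2+S\big)-\sigma^2 .$$

Fatou's lemma applies because $S\ge\delta$. So $\gamma\ge\Gamma_w-\delta$ for $b$ close to one.

*Step 2: a bounded market.* Concatenate independent copies of $(X_t,\epsilon_t)_{t=1}^n$. Let $X'$ be the result of projecting the market values onto $[-R,R]$, and let the residuals be $X'+\epsilon$.

At position $t$ of a block, concatenation changes $(AX)_t$ by at most $2\|X_0\|_2\sum_{k\ge t}w_k$ in $L^2$. Projection changes it by at most $2\|(|X_0|-R)^+\|_2$. So we can fix $n$ such that $X'$ has long-run impact at most $J+3\delta$ for all large $R$.

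Let $\Omega$ be the event that $\max_{t\le n}|X_t|>R$ in the current block. Outside $\Omega$, the market and the residuals of the block equal $X$ and $Y$. Earlier blocks are independent of it. Hence any forecast $f$ from past residuals satisfies, for every $a>0$,

$$E(X'_t-f)^2\ge E\min\big\{(X_t-f(Y_1,\dots,Y_{t-1}))^2,a\big\}-aP(\Omega)\ge E\min\{\gamma Z^2,a\}-aP(\Omega),$$

where $Z$ is standard normal. The second inequality holds because $X_t$ is conditionally normal with variance at least $\gamma$, and the truncated loss is smallest at the conditional mean.

Choose $a$ large and then $R$ large. The conditional mean $\hat X_t$ of $X'_t$ given past residuals then satisfies $E(X'_t-\hat X_t)^2\ge\Gamma_w-2\delta$ in every period.

*Step 3: rescaling.* The function $p^*$ is nondecreasing, with best Lipschitz constant $2K$. So it is differentiable at some interior point $c$ of $\mathcal M$, with derivative $k\ge2K-\delta$. At that point,

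$$V(c+x)=V(c)+p^*(c)x+\tfrac k2x^2+o(x^2).$$

Put $\theta^2=J/(J+3\delta)$. Consider the market $M(t)=c+\theta hX'_t$ with noise $\theta h\epsilon_t$. For small $h$ it lies in $\mathcal M$. Its noise level is at most $h\sigma$, and its long-run impact is at most $h^2J$.

Both $X'_t$ and $\hat X_t$ lie in $[-R,R]$, and they have the same mean. By (12), every policy therefore loses at least

$$\theta^2h^2\,\tfrac k2\,E(X'_t-\hat X_t)^2-o(h^2)$$

in each period, where the remainder is uniform in $t$. It follows that

$$\liminf_{h\downarrow0}h^{-2}\mathcal R_w(h\sigma,h^2J)\ge\theta^2(K-\delta/2)(\Gamma_w-2\delta).$$

Letting $\delta\downarrow0$ proves (b).

**Part (c).** Suppose the market is independent of the noise. Then $E[M(t)\epsilon_j]=0$ for all $t,j$ under each $Q_T$, and also under $Q$ by uniform integrability. So $B=0$ in the proof of (a). Conversely, when $B=0$, the market constructed in (b) is independent of the noise. ∎
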